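\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SSHP}{\textup{\textbf{SSHP2}}}

\title{\bf A short proof of the convergence criterion for a matrix inversion
algorithm with variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem of Kostadinov, Krsti\'c,
Rajkovi\'c and Petkovi\'c for the iteration
\[
X_{k+1}=X_k\bigl((\alpha_k+\beta_k)I+\beta_kF_k\bigr),\qquad F_k=I-AX_k,
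\]
in which $\alpha_k$ and $\beta_k$ minimize the Frobenius norm of $F_{k+1}$.
The setting is theirs: $A$ is real and invertible, $X_0=\gamma A^T$ with
$0<\gamma<2/\|A\|_2^2$, the arithmetic is exact, and a Schulz step is taken
when the minimizer is not unique. The theorem says that $X_k\to A^{-1}$ if no
$F_k$ has the eigenvalue $1$ and $\beta_k$ is eventually bounded below by a
positive constant. Our proof consists of one Pythagorean identity and one
scalar recurrence, and it uses no formula for the coefficients. We also recover
their necessary and sufficient condition for convergence. Finally, we show that
the assumption on $\beta_k$ can be weakened to $\beta_k>0$ for large $k$, but
not to $\beta_k\geqslant0$.
\end{abstract}

\section{Introduction and preliminaries}

Iterations that invert a matrix by means of matrix products alone are a
classical tool of numerical linear algebra. With fixed coefficients, their
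convergence can be studied one eigenvalue at a time. When the coefficients are
recomputed from the current residual, the eigenvalues interact, and convergence
is harder to establish.

\medskip

We write $\tr(Q)$ and $\sigma(Q)$ for the trace and the spectrum of
$Q\in\R^{n\times n}$, and $\|Q\|_2$ for its spectral norm. Orthogonality of
matrices always refers to the inner product
\[
\ip{P}{Q}=\tr(P^TQ),
\]
whose norm is the Frobenius norm $\|\cdot\|_F$. Note that $\ip{I}{Q}=\tr(Q)$
and $\|PQ\|_F\leqslant\|P\|_F\|Q\|_F$.

\medskip

The basic method is the iteration $X_{k+1}=X_k(I+F_k)$ of Schulz \cite{Sch},
which squares the residual $F_k=I-AX_k$. Pan and Schreiber \cite{PS}
accelerated it by scaling the iterates, and Chow and Saad \cite{CS} studied
self-preconditioned iterations whose step lengths minimize the residual.
Gonz\'alez \cite{Gon} analysed Frobenius-optimal approximate inverses through
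orthogonal projections of the identity matrix. Other recent schemes with
adaptive coefficients can be found in \cite{CT,PRISM}.

\medskip

Kostadinov, Krsti\'c, Rajkovi\'c and Petkovi\'c optimized one coefficient of
the Schulz iteration in \cite{OPM} and both coefficients in \cite{KKRP}. The
second method is called \SSHP. For the usual initial approximations
$X_0=\gamma A^T$, their main result \cite[Theorem 3.6]{KKRP} gives convergence
when every $AX_k$ is invertible and the coefficient $\beta_k$ eventually
exceeds a positive constant. The only proof known to us is the original one.
It solves the normal equations by Cramer's rule and expands the three
determinants in traces of powers of $F_k$. From these expansions it obtains
$\tr(F_k^2-F_k^3)\to0$ and then $F_k-F_k^2\to0$. It then passes to an
idempotent limit of $F_k$, and shows by contradiction that this limit is zero.

\medskip

In this paper, we prove the same theorem without the determinant expansions and
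without the idempotent limit. By the Pythagorean theorem, the steps
$AX_{k+1}-AX_k$ tend to zero. Small steps keep each eigenvalue of $AX_k$ away
from zero, so the quotient of its consecutive values tends to $1$. The
recurrence for this quotient then shows that the eigenvalue itself tends to
$1$.

Several ingredients come from earlier work. The trace identity for a projection
of $I$ is in \cite{Gon}. The properties of $\alpha_k+\beta_k$, the separate
treatment of singular normal equations, and the eigenvalue quotient with its
lower bound $1$ all appear in \cite{KKRP}. The comparison with a Schulz step in
Theorem~\ref{thm:nec} is a standard device for minimal residual iterations; see
\cite{CS}. What we add is the use of vanishing steps, which makes the quotient
do all the remaining work. Everything we need is proved below.

\medskip

Section~\ref{sec:alg} recalls the method. Section~\ref{sec:conv} proves the
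main theorem and its converse, and then weakens the assumption on $\beta_k$.
Section~\ref{sec:ex} shows by an example that this assumption cannot be
omitted, and Section~\ref{sec:concl} concludes.

\section{Construction of the algorithm}\label{sec:alg}

Let $A\in\R^{n\times n}$ be invertible. For $k\in\N_0$, put
\[
Y_k=AX_k,\qquad F_k=I-Y_k,\qquad s_k=\alpha_k+\beta_k .
\]
A step of \SSHP\ is $X_{k+1}=X_k(s_kI+\beta_kF_k)$. After multiplication by
$A$, it becomes
\begin{equation}\label{eq:rec}
Y_{k+1}=s_kY_k+\beta_kY_kF_k .
\end{equation}
As the coefficients vary, the right-hand side runs through
$V_k=\operatorname{span}\{Y_k,Y_k^2\}$. Let $D_k$ be the Gram determinant of
$I-F_k=Y_k$ and $I-F_k^2=2Y_k-Y_k^2$. Thus $D_k=0$ exactly when $Y_k$ and
$Y_k^2$ are linearly dependent. The coefficients are chosen as follows.

\begin{itemize}
\item If $D_k\neq0$, then $(\alpha_k,\beta_k)$ is the unique minimizer of
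$\|F_{k+1}\|_F$. In other words, $Y_{k+1}$ is the orthogonal projection of $I$
onto $V_k$. So $F_{k+1}\perp V_k$, and in particular
\begin{equation}\label{eq:orth}
\ip{F_{k+1}}{Y_k}=\ip{F_{k+1}}{Y_{k+1}}=0 .
\end{equation}
\item If $D_k=0$, then $(\alpha_k,\beta_k)=(0,1)$. This is the Schulz step, for
which $F_{k+1}=F_k^2$.
\end{itemize}

This is the exact-arithmetic rule analysed in \cite[Section 3]{KKRP}. The
implementation in that paper tests $D_k$ against a tolerance, which enters
neither their convergence analysis nor ours. The method is said to
\emph{converge} if $F_k\to0$, that is, if $X_k\to A^{-1}$.

\section{Convergence analysis}\label{sec:conv}

As in \cite{KKRP}, all results of this section assume that $X_0=\gamma A^T$
with $0<\gamma<2/\|A\|_2^2$. Then $Y_0$ is symmetric and
$\sigma(Y_0)\subset(0,2)$. By \eqref{eq:rec}, each $Y_k$ is a polynomial in
$Y_0$, so the matrices $Y_k$ are symmetric and have a common basis of
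eigenvectors. The condition $1\notin\sigma(F_k)$ means that $Y_k$ is
invertible.

\medskip

We start with the consequences of orthogonality.

\begin{thm}\label{thm:steps}
If $D_k\neq0$ for all $k\in\N_0$, then $s_k\geqslant1$ for $k\geqslant1$,
$s_k\to1$, and $Y_{k+1}-Y_k\to0$.
\end{thm}

\begin{proof}
Let $k\geqslant1$ and $t_k=\tr(Y_k)$. By \eqref{eq:orth}, both $F_k$ and
$F_{k+1}$ are orthogonal to $Y_k$, which means that
$\|Y_k\|_F^2=\ip{Y_{k+1}}{Y_k}=t_k$. Also $\tr(Y_kF_k)=\ip{Y_k}{F_k}=0$, so the
trace of \eqref{eq:rec} is $t_{k+1}=s_kt_k$. Hence
\begin{equation}\label{eq:pyth}
\|Y_{k+1}-Y_k\|_F^2=t_{k+1}-t_k=(s_k-1)\,t_k .
\end{equation}
Since $Y_k$ is a nonzero orthogonal projection of $I$, we have
$0<t_k\leqslant\|I\|_F^2=n$. By \eqref{eq:pyth}, the sequence $t_k$ is
non-decreasing, so it has a finite positive limit. All three claims now follow
from \eqref{eq:pyth}.
\end{proof}

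A vanishing determinant leads to scalar matrices.

\begin{lem}\label{lem:deg}
If $1\notin\sigma(F_k)$ for all $k\in\N_0$ and $D_j=0$ for some $j$, then
\SSHP\ converges and $(\alpha_k,\beta_k)=(0,1)$ for all $k\geqslant j$.
\end{lem}

\begin{proof}
Take the least such $j$. Since $Y_j$ is invertible and $Y_j,Y_j^2$ are linearly
dependent, $Y_j=cI$ with $c\neq0$. If $j=0$, then $0<c<2$. If $j\geqslant1$,
then $0=\ip{F_j}{Y_j}=nc(1-c)$, so $c=1$. All later $Y_k$ are scalar too.
Hence all steps from $j$ on are Schulz steps, and
$F_k=(1-c)^{2^{k-j}}I\to0$.
\end{proof}

The next result gives the necessary conditions for convergence. The main
theorem does not depend on it.

\begin{thm}[{cf.\ \cite[Theorem 3.5]{KKRP}}]\label{thm:nec}
If \SSHP\ converges, then $1\notin\sigma(F_k)$ for all $k\in\N_0$,
$\alpha_k\to0$ and $\beta_k\to1$.
\end{thm}

\begin{proof}
If some $Y_k$ were singular, then by \eqref{eq:rec} so would be all later ones,
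contrary to $Y_k\to I$. By Lemma~\ref{lem:deg}, we may therefore assume that
$D_k\neq0$ for all $k$. Then $\rho_k=\|F_k\|_F>0$. From \eqref{eq:rec},
\[
F_{k+1}-F_k^2=(1-s_k)Y_k+(1-\beta_k)Y_kF_k .
\]
Take the inner product with $F_k$, which is orthogonal to $Y_k$ for
$k\geqslant1$. Minimality gives
$\|F_{k+1}\|_F\leqslant\|F_k^2\|_F\leqslant\rho_k^2$, and
$\ip{Y_kF_k}{F_k}=\rho_k^2-\ip{F_k^2}{F_k}\geqslant\rho_k^2-\rho_k^3$. Thus
\[
|1-\beta_k|\,(\rho_k^2-\rho_k^3)\leqslant2\rho_k^3 .
\]
Since $\rho_k\to0$, we get $\beta_k\to1$. By Theorem~\ref{thm:steps},
$\alpha_k=s_k-\beta_k\to0$.
\end{proof}

We come to the main theorem.

\begin{thm}[{\cite[Theorem 3.6]{KKRP}}]\label{thm:main}
Suppose that $1\notin\sigma(F_k)$ for all $k\in\N_0$, and that there are
$l\in\N_0$ and $m>0$ with $\beta_k>m$ for all $k\geqslant l$. Then \SSHP\
converges.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:deg}, we may assume that $D_k\neq0$ for all $k$, so
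Theorem~\ref{thm:steps} applies. Fix a vector of the common eigenbasis, and let
$y_k\neq0$ be the corresponding eigenvalue of $Y_k$. It suffices to show that
$y_k\to1$. We know that $y_{k+1}-y_k\to0$, and \eqref{eq:rec} gives
\begin{equation}\label{eq:quot}
\frac{y_{k+1}}{y_k}=s_k+\beta_k(1-y_k).
\end{equation}

Choose $K>l$ such that $|y_{k+1}-y_k|\leqslant\frac12$ for all $k\geqslant K$.
For these $k$, if $y_k\leqslant1$ then the quotient \eqref{eq:quot} is at least
$1$, and if $y_k>1$ then $y_{k+1}>\frac12$. In both cases
$|y_{k+1}|\geqslant\min\{|y_k|,\frac12\}$. By induction,
\[
|y_k|\geqslant\min\{|y_K|,\tfrac12\}>0,\qquad k\geqslant K .
\]

Together with $y_{k+1}-y_k\to0$, this gives $y_{k+1}/y_k\to1$. Since also
$s_k\to1$, equation \eqref{eq:quot} yields $\beta_k(1-y_k)\to0$. As
$\beta_k>m$, we conclude that $y_k\to1$.
\end{proof}

Theorems~\ref{thm:nec} and~\ref{thm:main} together give the following
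characterization.

\begin{cor}[{\cite[Theorem 3.8]{KKRP}}]\label{cor:iff}
The method \SSHP\ converges if and only if $1\notin\sigma(F_k)$ for all
$k\in\N_0$, $\alpha_k\to0$ and $\beta_k\to1$.
\end{cor}

This completes the proof of the convergence criterion of \cite{KKRP}. As a
supplement, we show that the constant $m$ need not be assumed to exist.

\begin{thm}\label{thm:pos}
If $1\notin\sigma(F_k)$ for all $k\in\N_0$ and $\beta_k>0$ for all large $k$,
then \SSHP\ converges.
\end{thm}

\begin{proof}
Again we may assume that $D_k\neq0$ for all $k$. For $k\geqslant1$, put
\[
g_k=\tr(F_k^2-F_k^3)=\ip{F_k}{Y_kF_k},\qquad
E_k=F_k-F_{k+1}=(s_k-1)Y_k+\beta_kY_kF_k .
\]
From $F_{k+1}\perp V_k$ and $F_k\perp Y_k$ we get
\[
\|E_k\|_F^2=\ip{E_k}{F_k}=\beta_kg_k,\qquad \ip{E_k}{Y_kF_k}=g_k .
\]
For large $k$ we have $\beta_k>0$. Then $E_k\neq0$, because $Y_k$ and $Y_kF_k$
are linearly independent, and hence $g_k>0$. Substitute $F_{k+1}=F_k-E_k$ into
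$g_{k+1}$. The matrices commute and $2F_k-3F_k^2=3Y_kF_k-F_k$, so
\begin{align*}
g_{k+1}&=g_k-\ip{E_k}{3Y_kF_k-F_k}+\tr\bigl(E_k^2(I-3F_k+E_k)\bigr)\\
&=-2g_k+\tr\bigl(E_k^2(2I-2F_k-F_{k+1})\bigr).
\end{align*}
Minimality gives $\|F_j\|_2\leqslant\|F_j\|_F\leqslant\|I\|_F=\sqrt n$ for
$j\geqslant1$. Therefore, for large $k$,
\[
0<g_{k+1}\leqslant\bigl(-2+(2+3\sqrt n)\beta_k\bigr)g_k .
\]
Hence $\beta_k>2/(2+3\sqrt n)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{An example of stagnation}\label{sec:ex}

The inequality $\beta_k>0$ in Theorem~\ref{thm:pos} cannot be replaced by
$\beta_k\geqslant0$ for large $k$. In particular, invertibility of all the
iterates does not by itself imply convergence.

\begin{exm}\label{ex:stall}
Let $n=70$, $A=\diag(I_{64},\sqrt{28}\,I_5,6)$ and $X_0=\gamma A^T$ with
$0<\gamma<1/18$. Put $U=AA^T=\diag(I_{64},28I_5,36)$ and
\[
Y=\frac{65U-2U^2}{126}=\diag\bigl(\tfrac12I_{64},\,2I_5,\,-2\bigr),\qquad
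F=I-Y=\diag\bigl(\tfrac12I_{64},\,-I_5,\,3\bigr).
\]
The pairs $U,U^2$ and $Y,Y^2$ are each linearly independent, and
\begin{align*}
\ip{F}{U}&=32-140+108=0, & \ip{F}{U^2}&=32-3920+3888=0,\\
\ip{F}{Y}&=16-10-6=0, & \ip{F}{Y^2}&=8-20+12=0 .
\end{align*}
The first line shows that $Y_1=Y$. The second shows that $Y_k=Y$ and
$(\alpha_k,\beta_k)=(1,0)$ for all $k\geqslant1$. No $F_k$ has the eigenvalue
$1$, yet $\|F_k\|_F^2=30$ for all $k\geqslant1$.
\end{exm}

\section{Conclusion and further research}\label{sec:concl}

The main theorem of \cite{KKRP} follows from the identity \eqref{eq:pyth} and
the quotient \eqref{eq:quot}. The optimality of the coefficients enters its
proof only through the two orthogonality relations \eqref{eq:orth}. Two
questions are left open.
\begin{itemize}
\item Does \SSHP\ converge for almost every symmetric $F_0$, as suggested in
\cite{KKRP}? Example~\ref{ex:stall} excludes convergence for every such $F_0$,
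but says nothing about almost every one.
\item The equality $\|Y_{k+1}-Y_k\|_F^2=t_{k+1}-t_k$ remains true when $I$ is
projected onto $\operatorname{span}\{Y_k,\dots,Y_k^d\}$. Which condition should
replace $\beta_k>0$ when $d>2$?
\end{itemize}

\end{document}
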